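\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\dn}{{\downarrow}}

\begin{document}

\title{Tractable Minor-Closed Projections of\\ Graph Homomorphism Pattern Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
O-projections were introduced to make computing with pattern structures cheaper. We determine when they achieve polynomial time for vertex-labelled graphs ordered by homomorphism, with labels given in the input, and for all o-projections that keep the patterns of a minor-closed class. Subsumption of projected descriptions is decidable in polynomial time if the class is proper and \emph{replicable}: its connected members can be cut into a hierarchy of bounded parts whose branches can be copied without leaving the class. If $\mathrm{P}\neq\mathrm{NP}$, there is no other polynomial case. Subsumption is coNP-hard for the remaining classes of bounded treewidth, undecidable for every proper class of unbounded treewidth, and NP-complete for the class of all graphs.
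\end{abstract}

\section{Introduction}

Molecules, scenes and knowledge bases are naturally described by labelled graphs. Pattern structures~\cite{GK} bring such data into formal concept analysis: descriptions form a semilattice, and concepts are found by computing similarities of descriptions and testing subsumption between them. For graphs, subsumption can mean subgraph isomorphism~\cite{GK} or homomorphism~\cite{LS,FC}. This paper deals with homomorphism. Similarity is then a direct product, and the costly operation is subsumption, which is NP-complete.

Buzmakov, Kuznetsov and Napoli~\cite{BKN} observed that a projection need not preserve similarity, and introduced o-projections, which replace the semilattice itself. One of their aims was to lower the cost of the semilattice operations. Their theory says which families of descriptions an o-projection can keep, but not which families make computing cheap. \textit{Which o-projections are tractable?}

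We answer this question, assuming $\mathrm{P}\ne\mathrm{NP}$, for the o-projections that keep the patterns of a minor-closed class $\cC$. These include the restrictions to small patterns, paths, trees, outerplanar graphs and planar graphs. Subsumption is polynomial exactly when $\cC$ is proper and its connected members can be assembled from bounded parts along a tree whose branches can be copied freely within $\cC$. Every other proper class gives a coNP-hard or an undecidable problem. Thus keeping fewer patterns can make computation harder, and it can make the concept lattice of two objects uncomputable.

The closest earlier result concerns the graphs of treewidth at most $k$, for which subsumption is decided in polynomial time by the existential pebble game~\cite{DKV}; see also~\cite{BR}. Our algorithm extends that game by a finite-state control. A related problem asks whether two graphs receive the same \emph{number} of homomorphisms from each member of $\cC$. It is undecidable for planar graphs~\cite{AMR,MR}, and Seppelt~\cite{Sep} solved it in randomized polynomial time for every minor-closed class of bounded treewidth. For subsumption, bounded treewidth turns out to be insufficient, and the main contribution here is the exact boundary. The difficulty in the lower bounds is that a reduction must control all patterns in an arbitrary class. We use the homomorphism bounds of Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{NO} together with two rigidity arguments, which limit how copies of a pattern can overlap.

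Section~\ref{sec:ps} defines the pattern structure and its o-projections and collects the known facts that we need. Section~\ref{sec:main} states the classification, proves it, and draws the consequences for concept lattices and representation contexts. We end with open questions.

\section{Pattern Structures on Graphs}\label{sec:ps}

We need the following special case of the definitions in~\cite{GK,BKN}.

\begin{definition}
A pattern structure $(G,(D,\sqcap),\delta)$ consists of a finite nonempty set $G$ of objects, a complete meet-semilattice $D$ with order $\sqsubseteq$, and a map $\delta:G\to D$. The closure of $X\subseteq G$ is $\{g\mid\bigsqcap_{x\in X}\delta(x)\sqsubseteq\delta(g)\}$, and the closed sets are called extents. A kernel operator is a monotone, contractive and idempotent map $\psi:D\to D$. It defines the o-projected pattern structure $(G,(\psi(D),\sqcap_\psi),\psi\circ\delta)$, where $c\sqcap_\psi d=\psi(c\sqcap d)$.
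\end{definition}

Graphs are finite and simple. A labelled graph has on each vertex one label from a countably infinite alphabet. We write $F\to A$ if there is a homomorphism, i.e., a map preserving edges and labels. Let $D$ consist of the classes of labelled graphs closed downwards under $\to$, with intersection as $\sqcap$. An object given by a graph $A$ has the description $\dn A=\{F\mid F\to A\}$. We have $\dn A\sqcap\dn B=\dn(A\times B)$, where $A\times B$ is the direct product restricted to pairs with equal labels.

Throughout, $\cC$ is a fixed minor-closed class containing the one-vertex graph. It is \emph{proper} if it omits some graph, and hence some clique $K_t$. A labelled graph belongs to $\cC$ if its underlying graph does. The map
\[
\psi_\cC(d)=\{F\mid F\to F'\text{ for some }F'\in d\cap\cC\}
\]
is a kernel operator. By Theorem~2 of~\cite{BKN}, the similarity of $\psi_\cC(\dn A)$ and $\psi_\cC(\dn B)$ is again represented by $A\times B$. It remains to compare descriptions.

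\begin{definition}
The problem $\Sub(\cC)$ is to decide, given labelled graphs $A$ and $B$, whether $\psi_\cC(\dn A)\sqsubseteq\psi_\cC(\dn B)$. Equivalently, it asks whether there is no \emph{witness}, i.e., no $F\in\cC$ with $F\to A$ and $F\not\to B$.
\end{definition}

Note that every witness has a connected component that is a witness.

\subsection{An Example}

Let $\cC$ be the class of forests. Take a $4$-cycle with labels $a,b,a,b$ and attach leaves labelled $1,2,3,4$ to its four vertices. Call this graph $F$. Identifying the two $a$-vertices gives a tree $A$, and identifying the two $b$-vertices gives a tree $B$. So $F\in\psi_\cC(\dn A)\cap\psi_\cC(\dn B)$. However, a homomorphism from $F$ to a forest identifies one of the two pairs, and that forest cannot map to both $A$ and $B$. Hence $F\notin\psi_\cC(\dn A\cap\dn B)$. The operator $\psi_\cC$ does not preserve similarity, so o-projections are needed here.

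\subsection{Properties of Minor-Closed Classes}

For a vertex set $Z$, let $\partial Z$ be the set of vertices outside $Z$ that have a neighbour in $Z$. We call $Z$ connected if it induces a connected graph.

\paragraph{Orders.} The class $\cC$ has bounded treewidth if and only if it omits a planar graph~\cite{RS5}. Given a linear order on a graph, let $Z_v$ be the component containing $v$ of the subgraph induced by $\{u\mid u\geq v\}$. A graph of treewidth at most $w$ has a \emph{good order}, in which $|\partial Z_v|\le w$ for all $v$: sort the vertices by the depth of their highest bags. In particular, it is $(w+1)$-colourable.

\paragraph{Types.} Two graphs with $k$ distinct numbered terminals are \emph{glued} by identifying corresponding terminals and merging parallel edges. They have the same \emph{type} if gluing any third graph to them gives two members or two non-members of $\cC$. Replacing a subgraph attached only at its terminals by one of the same type does not change the type of the whole. Since $\cC$ has finitely many excluded minors~\cite{RS20}, there are finitely many types for each $k$~\cite{Cou}. They form a commutative semigroup under gluing. Hence, for any bound on $k$, there is $M\ge2$ such that
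\begin{equation}\label{eq:M}
\tau^{M}=\tau^{2M}=\tau^{3M}=\cdots\qquad\text{for every type }\tau .
\end{equation}

\paragraph{Tree-depth.} A graph has tree-depth at most $p$ if its vertices can be arranged in a rooted forest with at most $p$ levels so that every edge joins a vertex to an ancestor. Every connected subgraph then has a unique vertex of least depth. By~\cite{NO}, for all $t$ and $p$ there is $q\geq p$ such that every graph without a $K_t$ minor has a $q$-colouring in which any $p$ colours induce a graph of tree-depth at most $p$.

\medskip
A labelled graph \emph{avoids} a set $\cF$ if no member of $\cF$ maps to it. The next result is from~\cite{NO}; see~\cite{Mad} for its use with coloured patterns. We recall the proof because we need its effectiveness.

\begin{proposition}[\cite{NO}]\label{prop:bound}
Fix $t$ and $p\ge2$. From a finite label set $\Lambda$ and a set $\cF$ of connected $\Lambda$-labelled graphs with at most $p$ vertices, one can compute a graph $B_\cF$ avoiding $\cF$ such that $F\to B_\cF$ for every $\Lambda$-labelled $F$ that avoids $\cF$ and has no $K_t$ minor.
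\end{proposition}
\begin{proof}
In a forest as above, two trees or sibling subtrees can be folded onto each other if they are isomorphic, including labels and edges to common ancestors. So every $\Lambda$-labelled graph of tree-depth at most $p$ maps to one of its own subgraphs of computably bounded size. Let $W$ be the disjoint union of all $\Lambda$-labelled graphs up to this size that avoid $\cF$. Then $W$ avoids $\cF$.

A vertex of $B_\cF$ with label $\lambda$ consists of a colour $c\le q$ and, for every $p$-set of colours $I\ni c$, a vertex $w_I$ of $W$ with label $\lambda$. Two vertices are adjacent if $w_I$ and $w'_I$ are adjacent for all $I\supseteq\{c,c'\}$. Mapping each $p$-coloured subgraph of $F$ to $W$ gives $F\to B_\cF$. Any $p$ vertices of $B_\cF$ have their colours in one set $I$, so the subgraph they induce maps to $W$. Hence $B_\cF$ avoids $\cF$.
\end{proof}

\section{Complexity of o-projected Pattern Structures}\label{sec:main}

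\subsection{Definition of Replicable Classes}

\begin{definition}
A \emph{hierarchy} on a connected graph $J$ is a partition of its vertices into nonempty \emph{parts}, arranged in a rooted tree, such that each edge lies in one part or joins a part to one of its ancestors. A \emph{branch} is the union of a part and its descendants.

The \emph{unfolding} $J[m]$ has the vertices $(v,\alpha)$, where $\alpha$ is a word over $\{1,\dots,m\}$ whose length is the depth of the part of $v$; the root has depth $0$. Vertices $(u,\alpha)$ and $(v,\beta)$ are adjacent if $uv$ is an edge and one word is a prefix of the other. The hierarchy is \emph{admissible} if $J[m]\in\cC$ for all $m$.

The class $\cC$ is \emph{replicable} if, for some $L$, every connected $J\in\cC$ has an admissible hierarchy whose parts have at most $L$ vertices.
\end{definition}

Thus $J[m]$ replaces each non-root branch, recursively, by $m$ copies. We may assume that \emph{all branches are connected}. Indeed, working downwards, replace each branch by its components and discard empty parts. This does not enlarge the parts or reduce their number, and the new unfolding is a subgraph of the old one. If $K_t\notin\cC$, a connected branch $U$ of an admissible hierarchy has $|\partial U|<t$, since otherwise $t$ copies of $U$ give a $K_{t,t}$ minor. A proper replicable class therefore has bounded treewidth, and the four cases below are disjoint and exhaustive.

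\begin{theorem}\label{thm:main}
Let $\cC$ be a minor-closed class.
\begin{enumerate}
\item If $\cC$ is proper and replicable, then $\Sub(\cC)$ is in $\mathrm{P}$.
\item If $\cC$ is not replicable and omits a planar graph, then $\Sub(\cC)$ is $\mathrm{coNP}$-hard and in $\mathrm{EXPTIME}$.
\item If $\cC$ is proper and contains all planar graphs, then $\Sub(\cC)$ is undecidable, even for one fixed graph $A$.
\item If $\cC$ contains all graphs, then $\Sub(\cC)$ is $\mathrm{NP}$-complete.
\end{enumerate}
\end{theorem}

In case~4 the problem is whether $A\to B$, which is NP-complete. The other cases are Propositions~\ref{prop:alg}, \ref{prop:hard} and~\ref{prop:und}.

\begin{example}
The graphs of treewidth at most $w$ form a replicable class, with $L=1$ and the sets $Z_v$ of a good order as branches. Disjoint unions of paths do not, since copying a branch creates a vertex of degree three. Outerplanar graphs do not either: copying a subpath of a cycle that misses at least two vertices creates a $K_{2,3}$ minor. So the following increasing chain of classes alternates between easy and hard.
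\begin{center}\upshape
\begin{tabular}{l|l}
\hline\hline
Patterns kept & Subsumption\\ \hline
maximum degree at most one & in P\\
disjoint unions of paths & coNP-hard\\
forests & in P\\
outerplanar graphs & coNP-hard\\
treewidth at most two & in P\\
planar graphs & undecidable\\
all graphs & NP-complete\\
\hline\hline
\end{tabular}
\end{center}
\end{example}

\subsection{Computation of Subsumption}

\begin{proposition}\label{prop:alg}
If $\cC$ has bounded treewidth, then $\Sub(\cC)\in\mathrm{EXPTIME}$. If $\cC$ is proper and replicable, then $\Sub(\cC)\in\mathrm{P}$.
\end{proposition}
\begin{proof}
Graphs of treewidth less than $k$ are built from graphs with at most $k$ vertices by gluing and by adding, renumbering and forgetting terminals, using at most $k$ terminals. For a graph with a chosen homomorphism to $A$, record its type, the images of its terminals in $A$, and the set of all their images under homomorphisms to $B$. The record of the result of an operation is determined by those of its arguments. There are exponentially many records, so we can generate all attainable ones and look for a witness in exponential time.

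Now let $\cC$ be replicable with constant $L$, and let $K_t\notin\cC$. Take $M$ as in~\eqref{eq:M} for $L+t$ terminals. A \emph{rule} consists of a graph $J$ with at most $L+t$ vertices, some of them terminals, and a set of pairs $(\bar s_i,\tau_i)$, where $\bar s_i$ is a tuple of distinct vertices of $J$ and $\tau_i$ is a type with that many terminals. Its \emph{result} is the type of $J$ after gluing $M$ graphs of type $\tau_i$ to each $\bar s_i$. There are finitely many rules.

A \emph{fact} is a triple $(\tau,\bar a,\bar b)$, where $\bar a$ and $\bar b$ assign vertices of $A$ and $B$ to the terminals of $\tau$. A rule with result $\tau$ derives this fact if there is an edge-preserving map $\alpha:J\to A$ extending $\bar a$ with the following property. When $J$ is labelled through $\alpha$, every homomorphism $\beta:J\to B$ extending $\bar b$ has an index $i$ for which $(\tau_i,\alpha(\bar s_i),\beta(\bar s_i))$ is already derived. All derivable facts can be found in polynomial time. We show that a witness exists if and only if some fact without terminals is derived whose type is that of a member of $\cC$.

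Every derived fact has a \emph{representative}: a labelled subgraph of a graph of type $\tau$, with the same terminals, that has a homomorphism to $A$ extending $\bar a$ and none to $B$ extending $\bar b$. To obtain it inductively, glue to each $\bar s_i$ the representatives of all previously derived facts $(\tau_i,\alpha(\bar s_i),\cdot)$. Their number can be padded to a positive multiple of $M$, so by~\eqref{eq:M} the result is a subgraph of a graph of type $\tau$. This proves one direction.

Conversely, take a connected witness $F$, a homomorphism $\alpha:F\to A$, and an admissible hierarchy with connected branches and parts of size at most $L$. For a branch $U$ with top part $P$, let $F_U$ consist of $U$, the terminals $\partial U$, and the edges meeting $U$. Let $\tau_U$ be its type after the branches below $P$ are unfolded $M$-fold. By induction, $(\tau_U,\alpha(\partial U),\bar b)$ is derived whenever $\bar b$ does not extend to a homomorphism $F_U\to B$. Indeed, use the rule on $P\cup\partial U$ with the pairs $(\partial U',\tau_{U'})$ of the child branches; repeated pairs do not matter by~\eqref{eq:M}. At the root, $\tau_U$ is the type of $F[M]\in\cC$.
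\end{proof}

\subsection{Rigid Parts of Patterns}

\textit{What does a class contain if it is not replicable?} In this subsection and the next, $\cC$ is not replicable and has treewidth at most $t-2$, so $K_t\notin\cC$. We find a pattern with large parts that can be stretched but cannot be partly copied.

For a connected set $Z$ in a graph $H$, let $H+mZ$ be $H$ with $m$ new copies of $Z$, each joined to $\partial Z$ as $Z$ is. Call $Z$ \emph{free} if $H+mZ\in\cC$ for all $m$. As for branches, this implies $|\partial Z|<t$. Say that $Z$ \emph{splits} $P$ if $\emptyset\ne Z\cap P\ne P$.

\begin{lemma}\label{lem:rigid}
For every $\ell$ there are a connected $H\in\cC$, a set $S$ of fewer than $t$ vertices, distinct components $U_1,\dots,U_d$ of $H-S$, and sets $P_j\subseteq U_j$ with the following properties. Either $d=t$, or $d=1$ and $S=\emptyset$. For every $j$:
\begin{enumerate}
\item[(a)] $P_j$ is connected, $|P_j|\ge\ell$, and every vertex of $S$ has a neighbour in $P_j$;
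\item[(b)] $\partial Z$ is a clique for every component $Z$ of $H[U_j\setminus P_j]$;
\item[(c)] no free subset of $U_j$ splits $P_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a connected $J\in\cC$ all of whose admissible hierarchies have a part of size at least $\ell$. The one-part hierarchy is admissible. Choose an admissible hierarchy with the most parts and with connected branches.

If $u,v\in\partial U$ for a branch $U$, adding the edge $uv$ preserves admissibility. Indeed, the new $J[m]$ is a minor of the old $J[m+1]$, where spare copies of $U$ provide the new edges. So we may assume that every $\partial U$ is a clique. Adding edges creates no admissible hierarchies, so the number of parts is still maximum. Let $P$ be a part with $|P|\ge\ell$, and let $U$ be its branch. Paths through child branches can now be shortcut. Hence $P$ is connected and contains a neighbour of each vertex of $\partial U$.

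For $\emptyset\ne R\subsetneq P$, form a new hierarchy: replace $P$ by $P\setminus R$, add $R$ as its child, and move below $R$ those child branches of $P$ that have a neighbour in $R$. It has more parts, so it is not admissible. Choose $m_0$ such that its $m_0$-fold unfolding $J_R$ is outside $\cC$ for every $R$. Put $m=2^{|P|}m_0+t$.

To \emph{$R$-expand} a copy of the branch $U$ in $J[m]$ means to attach to it $m_0$ new copies of the $m_0$-fold unfolded branch of $R$, as in $J_R$. Starting from $J[m]$, expand copies one at a time, each at most once and with any $R$, for as long as this is possible within $\cC$. Let $H$ be the result.

If $P$ is the root, no expansion is possible; take $d=1$, $S=\emptyset$ and $U_1=V(H)$. Otherwise the copies of $U$ come in groups of $m$ siblings. Suppose every group has fewer than $t$ unexpanded members. Then every group has $m_0$ members expanded with the same $R$. Applying the pigeonhole principle level by level towards the root, we find a complete $m_0$-ary tree of words whose copies of $U$ all use one $R$. Then $H$ contains $J_R$, a contradiction. So some group has $t$ unexpanded members $U_1,\dots,U_t$; let $S$ be their common neighbourhood. In both cases let $P_j$ be the copy of $P$ in $U_j$. Properties (a) and (b) hold.

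Suppose a free $Z\subseteq U_j$ splits $P_j$, and let $R$ correspond to $Z\cap P_j$. Consider a child branch with a neighbour in $R$. More than $m-t$ of its copies below $P_j$ avoid $\partial Z$. They are connected and have a neighbour in $Z$, so they lie in $Z$. Thus $H+m_0Z\in\cC$ contains $H$ with $U_j$ $R$-expanded, contrary to the choice of $H$.
\end{proof}

Label each vertex of $H$ by itself. A \emph{copy of $H$} in a graph labelled by $V(H)$ is a homomorphism from $H$ to it. Copies are injective.

\begin{lemma}\label{lem:few}
There is $\nu=\nu(H)$ such that, in any $F\in\cC$ labelled by $V(H)$ and for any $j$ and $u\in P_j$, the copies of $H$ with prescribed images of $S\cup\{u\}$ have at most $\nu$ different restrictions to $P_j$.
\end{lemma}
\begin{proof}
Choose $m\ge1$ with $H+mZ\notin\cC$ for all connected sets $Z$ that are not free. The sunflower lemma~\cite{ER} says that any sufficiently large family of sets of a fixed size contains $m+1$ sets with the same pairwise intersections. Apply it to copies with different restrictions to $P_j$. We get $m+1$ copies that agree on a set $W\supseteq S\cup\{u\}$ and differ pairwise at every other vertex. Some component $Z$ of $H-W$ meets $P_j$. It lies in $U_j$ and misses $u$. As $F$ contains $H+mZ$, the set $Z$ is free, contradicting Lemma~\ref{lem:rigid}(c).
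\end{proof}

For $Z\subseteq P_j$ put $\partial_jZ=\partial Z\cap P_j$. Let $\widehat Z$ be the union of $Z$ and the components of $H[U_j\setminus P_j]$ adjacent to it. By Lemma~\ref{lem:rigid}(b), $\partial\widehat Z\subseteq\partial_jZ\cup S$. Let $H\langle Z\rangle$ consist of $\widehat Z$, the terminals $\partial_jZ\cup S$, and the edges meeting $\widehat Z$.

\begin{lemma}\label{lem:cell}
If $\ell$ is large enough, then for every $j$ there are nonempty sets $Z'\subset Z\subseteq P_j$ with $|Z\setminus Z'|\ge t$ such that $X=\partial_jZ$ and $Y=\partial_jZ'$ have the same size $k<t$, and:
\begin{enumerate}
\item[(a)] $(Z\cup X)\setminus Z'$ contains $k$ disjoint, possibly trivial, $X$--$Y$ paths, called \emph{tracks};
\item[(b)] $H\langle Z\rangle$ and $H\langle Z'\rangle$ have the same type, with terminals matched along the tracks and identically on $S$;
\item[(c)] the union $P_j^\circ$ of $P_j\setminus Z$, the tracks and $Z'$ is connected and contains a neighbour of every vertex of $S$.
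\end{enumerate}
\end{lemma}
\begin{proof}
Let $W\subseteq P_j$ and $|W|<t$. By Lemma~\ref{lem:rigid}(b), different components of $P_j\setminus W$ lie in different components of $U_j\setminus W$. View the latter as graphs with terminals $W\cup S$. If $M$ of them had the same type, each of these would be free by~\eqref{eq:M} and would split $P_j$. So the number of components of $P_j\setminus W$ is bounded in terms of $\cC$. Consequently the sets $Z_v$ of a good order on $H[P_j]$ form a tree of bounded degree under inclusion. For large $\ell$ we obtain an arbitrarily long strictly decreasing chain of nonempty sets $Z_i$ with $|\partial_jZ_i|\le k$, where initially $k=t-2$.

Cut the chain into many long consecutive blocks. For a block from $Z_a$ to $Z_b$, look for $k$ disjoint $\partial_jZ_a$--$\partial_jZ_b$ paths in $(Z_a\cup\partial_jZ_a)\setminus Z_b$. If there are none, Menger's theorem gives a separating set of fewer than $k$ vertices. The vertices of $P_j$ reachable from $Z_b$ after its deletion form a set $Z^*$ with $Z_b\subseteq Z^*\subseteq Z_a$ and $|\partial_jZ^*|<k$. If this happens in every block, repeat with the chain of the sets $Z^*$ and with $k-1$. Eventually we obtain a long block with $k$ disjoint paths. Each path meets each $\partial_jZ_i$ exactly once and afterwards stays in $Z_i$. This gives (a) for any two sets of the block.

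For each $Z_i$ in the block, record the type of $H\langle Z_i\rangle$, the pairs of vertices of $\partial_jZ_i$ that are connected in $P_j\setminus Z_i$, and the vertices of $S$ with a neighbour in $P_j\setminus Z_i$. Terminals are numbered by the paths. The number of possible records is bounded, so two sets $Z\supset Z'$ at least $t$ steps apart have the same record. This gives (b) and the assertion about $S$ in (c).

Finally, a path in $P_j\setminus Z'$ between two vertices of $Y$ can be rerouted through two tracks and $P_j\setminus Z$. Hence $Z'\cup Y$ lies in one component of $P_j^\circ$. Every track meets $Y$, and every component of $P_j\setminus Z$ meets $X$. So $P_j^\circ$ is connected.
\end{proof}

Fix such $\ell$ and $H$. The last lemma distributes the copies of $H$ among a bounded number of \emph{slots}, within which they do not interfere.

\begin{lemma}\label{lem:anchor}
There is $\kappa=\kappa(H)$ with the following property. For any $F\in\cC$ labelled by $V(H)$, one can assign to each slot $(j,c)$, where $j\le d$ and $c\le\kappa$, a family of restrictions of copies of $H$ to $S\cup P_j^\circ$, called \emph{anchors}, so that:
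\begin{enumerate}
\item[(a)] every copy of $H$ extends an anchor;
\item[(b)] distinct anchors $\alpha,\beta$ of one slot have disjoint and non-adjacent \emph{regions} $\alpha(P_j^\circ)$ and $\beta(P_j^\circ)$;
\item[(c)] if $\alpha,\beta$ are in one slot, $s\in S$, and $\beta(s)$ is adjacent to the region of $\alpha$, then $\beta(s)=\alpha(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a good order on $F$. For every copy $Q$ there is $j$ such that all of $Q(P_j)$ comes after all of $Q(S)$. This is clear if $S=\emptyset$. Otherwise let $v$ be the last vertex of $Q(S)$. By Lemma~\ref{lem:rigid}(a), a set $Q(P_j)$ containing a vertex before $v$ meets $\partial Z_v$, and this holds for at most $t-2$ indices. Choose a suitable $j$ and declare the restriction of $Q$ to $S\cup P_j^\circ$ an anchor.

Let $v$ lie in this anchor's region. Each $Q(s)$, $s\in S$, is the earliest vertex on some path of length at most $|P_j|$ from $v$. It is therefore reached from $v$ in at most $|P_j|$ steps, each going from a vertex $u$ into $\partial Z_u$; compare~\cite{KY}. So $v$ leaves boundedly many possibilities for the restriction to $S$. By Lemma~\ref{lem:few}, $v$ lies in the regions of boundedly many anchors. Greedy colouring now partitions the anchors into boundedly many families, each with a common $j$ and disjoint regions.

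Refine each family as follows. Contract its regions, properly colour the resulting minor with $t$ colours, and separate anchors of different colours. This gives (b). Then, for each $s\in S$, do the same with the minor obtained by contracting the region of every $\alpha$ onto $\alpha(s)$. This gives (c).
\end{proof}

\subsection{Hardness for Classes That Are Not Replicable}

We stretch $H$ so that it can carry an assignment of $n$ variables. Lemma~\ref{lem:few} will show that any pattern in $\cC$ offers only boundedly many values for each variable at each anchor.

In the notation of Lemma~\ref{lem:cell}, call $E=H\langle Z\rangle-\widehat{Z'}$ the \emph{cell} of $U_j$. Choose $x_j\in Z'$ and $z_j\in Z\setminus(Z'\cup Y)$. Obtain $H_n$ by replacing the cell of every $U_j$ by a chain of copies $E_0,\dots,E_n$. The copies share $S$, and the set $Y$ of each is identified with the set $X$ of the next along the tracks. By Lemma~\ref{lem:cell}(b), $H_n\in\cC$.

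The tracks of a chain join into long tracks. The $i$-th \emph{folding} of the chain sends a vertex lying on a long track before $E_i$ to that track's end in $X$, and one lying after $E_i$ to its end in $Y$. All other vertices go to their originals in $H$. Let $\sigma:V(H_n)\to V(H)$ use folding $0$ in every chain. Let $\sigma_{j,i}$ use folding $i$ in chain $j$ and folding $0$ elsewhere. These maps differ only on the long tracks of chain $j$, which both send into $P_j^\circ$.

\begin{proposition}\label{prop:hard}
If $\cC$ has bounded treewidth and is not replicable, then $\Sub(\cC)$ is $\mathrm{coNP}$-hard.
\end{proposition}
\begin{proof}
By the PCP and parallel repetition theorems~\cite{ALMSS,Raz}, for each $\varepsilon>0$ there is a finite set $\Sigma$ for which the following is NP-hard: distinguish satisfiable systems of two-variable constraints over $\Sigma$ from systems in which every assignment satisfies less than a fraction $\varepsilon$ of the constraints. Take $\varepsilon=\nu^{-2}$. In a system of the second kind, whenever each variable has a list of at most $\nu$ values, some constraint is satisfied by no pair of listed values. Otherwise a random choice from the lists would satisfy a fraction at least $\varepsilon$ on average. (This list version is also studied in~\cite{BK}.)

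Take a system with variables $1,\dots,n$. Let $A$ have the vertices $(v,a)\in V(H_n)\times\Sigma$, each labelled by itself, adjacent when their first entries are adjacent. In a graph $F\to A$, each vertex thus has a \emph{position} and a \emph{value}. It lies \emph{over} the image of its position under $\sigma$. For $\rho=\sigma$ or $\sigma_{j,i}$, let $F/\rho$ be obtained by relabelling every vertex with $\rho$ of its position and contracting the edges with equally labelled ends. Vertices over $S\cup\{x_j,z_j\}$ are never contracted.

\emph{Certificates.} A \emph{complaint} consists of a constraint, on variables $i_1,i_2$, and two lists $L_1,L_2\subseteq\Sigma$ with no satisfying pair in $L_1\times L_2$. For each slot $(j,c)$, a \emph{certificate} for $F$ marks some vertices over $S\cup P_j^\circ$ and gives a complaint to each marked vertex over $P_j^\circ$. It must satisfy three conditions.
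\begin{enumerate}
\item[(C1)] Adjacent vertices over the same vertex of $H$ have the same marks. Adjacent vertices that both carry a complaint in a slot carry the same one.
\item[(C2)] For every copy of $H$ in $F/\sigma$, there is a slot $(j,c)$ in which the whole image of $S\cup P_j^\circ$ is marked.
\item[(C3)] Fix a slot $(j,c)$ and $e\in\{1,2\}$. Delete the unmarked vertices over $S\cup P_j^\circ$. Relabel each vertex carrying a complaint by $\sigma_{j,i_e}$, with $i_e$ taken from its complaint, and the others by $\sigma$. Contract the edges with equally labelled ends. In every copy of $H$ in the result, the value at the image of $z_j$ belongs to the list $L_e$ at the image of $x_j$.
\end{enumerate}

\emph{The graph $B$.} Conditions (C2) and (C3) make $2d\kappa+1$ requirements of a common form. Each vertex is deleted or gets a new label from a fixed finite set, according to its own label and certificate entries. Edges with equal new labels are contracted, and the result must avoid a fixed set $\cF$ of labellings of $H$. Here the new labels include the marks in (C2), and the value at $z_j$ and the list at $x_j$ in (C3).

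To verify such a requirement, give each undeleted vertex a vertex of $B_\cF$ with its new label. Demand that the ends of an edge receive equal vertices if their new labels are equal, and adjacent vertices otherwise. By Proposition~\ref{prop:bound}, such an assignment implies the requirement, and it exists whenever the requirement holds and $F\in\cC$.

Let a vertex of $B$ consist of a vertex of $A$, which is its label, certificate entries for all slots, and the corresponding vertices of the graphs $B_\cF$. Two vertices are adjacent if they are adjacent in $A$ and satisfy (C1) and all the edge demands above. As $d$, $\kappa$ and $\Sigma$ are fixed, $B$ is built in polynomial time. A graph $F\in\cC$ with $F\to A$ maps to $B$ if and only if it has a certificate.

\emph{Satisfiable systems.} Let $F=H_n$, where the copy of $z_j$ in $E_i$ has the value of variable $i$ in a satisfying assignment, and other values are arbitrary. Suppose $F$ has a certificate. Apply (C2) to the copy of $H$ through the cells $E_0$. In some slot $(j,c)$, all vertices over $S\cup P_j^\circ$ are marked. Those over $P_j^\circ$ form a connected set, so they carry one complaint. Apply (C3) to the copies through $E_{i_1}$ and $E_{i_2}$. The assigned values lie in $L_1$ and $L_2$, a contradiction. So $F$ is a witness.

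\emph{Systems of the second kind.} Let $F\in\cC$ and $F\to A$. Apply Lemma~\ref{lem:anchor} to $F/\sigma$. For an anchor $\alpha$ with index $j$, let $L_i(\alpha)$ be the set of values at the image of $z_j$ in those copies of $H$ in $F/\sigma_{j,i}$ that agree with $\alpha$ on $S\cup\{x_j\}$. Since $F/\sigma_{j,i}\in\cC$, Lemma~\ref{lem:few} gives $|L_i(\alpha)|\le\nu$. So some constraint, together with its two lists, is a complaint. In the slot of $\alpha$, mark all vertices of $F$ represented in the image of $\alpha$, and give this complaint to those in its region. Conditions (C1) and (C2) follow from Lemma~\ref{lem:anchor}(a,b).

Consider a copy in (C3). The vertices of $F$ representing $P_j^\circ$ form a connected marked set, so they lie in the region of one anchor $\alpha$. They were thus all relabelled with the same $i=i_e$, and the copy induces a copy in $F/\sigma_{j,i}$. It sends $x_j$ to $\alpha(x_j)$. It sends each $s\in S$ to a marked neighbour of the region, by Lemma~\ref{lem:cell}(c), and hence to $\alpha(s)$, by Lemma~\ref{lem:anchor}(c). Its value at $z_j$ therefore lies in $L_i(\alpha)$. So (C3) holds and $F\to B$. There is no witness.
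\end{proof}

\subsection{Undecidability for Classes Containing All Planar Graphs}

Now large grids play the role of rigid parts. Building a clique minor from crossings in a grid, as in the next proof, is a standard argument of graph minor theory~\cite{RS13}.

\begin{lemma}\label{lem:grid}
For every $t$ there is an even $r$ with the following property. Let $F$ have no $K_t$ minor. Let $Q,Q'$ be injective edge-preserving maps from the $r\times r$ grid to $F$, with $Q(u)\ne Q'(v)$ whenever $u\ne v$. Then $\Delta=\{u\mid Q(u)\ne Q'(u)\}$ has at most $r^2/10$ elements, or it has a connected subset with more than $2r^2/3$ elements.
\end{lemma}
\begin{proof}
A \emph{window} is a $4\times4$ subgrid at distance at least $t$ from the border. A \emph{jump} is a path in a window whose inner vertices lie in $\Delta$ and whose ends lie outside $\Delta$ and differ by at least two in some coordinate. Its image under $Q'$ meets the image of $Q$ only at its ends.

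Let a window $W$ have a jump. Extend the image of the jump by straight segments of $Q(W)$ to two opposite sides, and take a row or column strictly between its ends. This gives a left--right path and a disjoint top--bottom path. Extend the latter leftwards along the row above $W$ and rightwards along the row below. We get two disjoint paths across the columns of $W$ that exchange their order. Adding straight rows, we can route $t$ paths across these columns and exchange any prescribed consecutive pair.

Across $t$ or more columns of a grid, any $t$ left endpoints can be joined to any $t$ right endpoints by disjoint paths, by Menger's theorem. These paths preserve order, by planarity. So $\binom t2$ windows with jumps, separated by at least $t$ columns, would let us reverse the order of $t$ disjoint paths. Each pair of paths could then be joined inside the window where it is exchanged, giving a $K_t$ minor. The same holds for rows. Hence the number of windows with jumps is bounded in terms of $t$.

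Let $W$ have no jump. Call $W$ \emph{thin} if $\Delta\cap W$ contains only corners of $W$. Otherwise take a component of $\Delta\cap W$ containing a non-corner. Its neighbours in $W$ lie in a unit square $O\subset W$. The set $W\setminus O$ is connected, and every non-corner in $O$ has a neighbour in it. So the component contains all twelve vertices of $W\setminus O$, and we call $W$ \emph{thick}.

Windows differing by a unit shift share twelve vertices. If neither has a jump, they are therefore both thin or both thick, and in the latter case their sets $W\setminus O$ meet. Consider all rows and columns of window positions that contain no window with a jump. They comprise $r^2-O_t(r)$ windows, connected by unit shifts. If these are thin, then $|\Delta|=O_t(r)$. If they are thick, then $\Delta$ has a connected subset of size at least $\frac{12}{16}(r^2-O_t(r))$. Take $r$ large.
\end{proof}

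\begin{proposition}\label{prop:und}
For every $t$ there is a labelled graph $A$ such that, if $\cC$ contains all planar graphs and omits $K_t$, it is undecidable whether a given $B$ satisfies $\psi_\cC(\dn A)\sqsubseteq\psi_\cC(\dn B)$.
\end{proposition}
\begin{proof}
\emph{Tables.} A finite set $\Sigma\ni\#$ and a map $f:\Sigma^2\to\Sigma$ define a table
\[
T(0,j)=T(i,0)=\#,\qquad T(i,j)=f(T(i-1,j),T(i,j-1)).
\]
It is undecidable whether a given symbol $h$ occurs in it; compare~\cite{Pru}. Indeed, simulate a Turing machine by a cellular automaton with a three-cell rule $g$, a quiescent symbol $0$, and one initial nonzero cell $e$, so that $h$ appears exactly when the machine halts. Let $\Sigma$ consist of $\#$, the cell symbols, and their pairs. Put $f(\#,\#)=e$. Otherwise put $f(a,b)=(a,b)$ on cell symbols, reading $\#$ as $0$, and put $f((a,b),(b,c))=g(a,b,c)$, reading $\#$ as $(0,0)$. The antidiagonal $i+j=2n+2$ then lists the cells $-n,\dots,n$ at time $n$.

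\emph{Patches.} Take $r=2s$ from Lemma~\ref{lem:grid}. Label a point $(x,y)$ of the grid on $\{0,1,\dots\}^2$ by the residues of $x$ and $y$ modulo $r$ and the truth values of $x<s$ and $y<s$. Let $A$ be the complete graph with one vertex for each label.

A \emph{patch} in $F$ is a homomorphism to $F$ from the labelled $r\times r$ square with lower left corner $(is,js)$, viewed as a map on the $r\times r$ grid. It is \emph{left} if $i=0$, \emph{bottom} if $j=0$, and \emph{inner} if it is neither. A \emph{block} is defined likewise from a $3s\times3s$ square. It contains four patches, denoted NE, NW, SE and SW. A \emph{west neighbour} of $Q$ is a patch whose right half coincides with the left half of $Q$. South neighbours are defined similarly.

Suppose $F$ has no $K_t$ minor. Patches are injective. Two patches that agree somewhere have the same residues everywhere, so Lemma~\ref{lem:grid} applies to them. Write $Q\approx Q'$ if they differ at no more than $r^2/10$ points. By the lemma, agreement at $r^2/3$ points already implies $Q\approx Q'$. Hence $\approx$ is an equivalence relation. It preserves being left and being bottom. West neighbours of equivalent patches agree at $r^2/2-r^2/10$ points or more, so they are equivalent. Thus each class has at most one west class and at most one south class.

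\emph{Values of classes.} Give the value $\#$ to left and bottom classes. Whenever the classes NW and SE of a block have received values $a$ and $b$, give the value $f(a,b)$ to NE, which is inner. Let $\xi$ be the number of west steps from a class to a left class, and $\eta$ the number of south steps to a bottom class, when these exist. We claim that an inner class can receive a value only if $\xi$ and $\eta$ exist and the value is $T(\xi,\eta)$. Moreover, its south class then has the same $\xi$, and its west class has the same $\eta$.

Use induction on the derivation. Either NW and SW are both left, or the claim applies to NW. In both cases $\xi(\mathrm{NW})=\xi(\mathrm{SW})=i$ for some $i$, and so $\xi(\mathrm{NE})=\xi(\mathrm{SE})=i+1$. Symmetrically, $\eta(\mathrm{SE})=\eta(\mathrm{SW})=j$ and $\eta(\mathrm{NE})=\eta(\mathrm{NW})=j+1$. Then $a=T(i,j+1)$ and $b=T(i+1,j)$, which proves the claim. So each class receives at most one value, and that value occurs in $T$. Give the remaining classes the value $\bot$.

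\emph{Storing values at vertices.} Take a tree-depth colouring of $F$ with $p=r^2$, and a forest for each $p$-set $I$ of colours. The \emph{base colour} of a vertex consists of its label, its colour, and its depths in the forests containing it. The \emph{profile} of a patch is its array of base colours.

For each possible array $\pi$, fix a set $I$ containing its colours; this assigns a depth to each point. Start with the whole grid $Z_0$. Let $u_l$ be a point of least depth in $Z_l$, with a fixed rule for ties. Let $Z_{l+1}$ be the component of $Z_l-u_l$ with more than $2r^2/3$ points, and stop if there is none. Call the last point $u(\pi)$. It depends only on $\pi$.

Suppose patches $Q,Q'$ have profile $\pi$ and agree at $u(\pi)$. Each set $Q(Z_l)\cup Q'(Z_l)$ is connected and so has a unique vertex of least depth. Hence $Q(u_l)=Q'(u_l)$ for all $l$. No connected set of more than $2r^2/3$ points avoids all the $u_l$, so $Q\approx Q'$ by Lemma~\ref{lem:grid}. We can therefore store at each vertex $v$, for each $\pi$, the common value of the patches with profile $\pi$ that send $u(\pi)$ to $v$. Store $\bot$ if there are none.

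\emph{The graph $B$.} Let a \emph{full label} be a base colour together with a map from arrays $\pi$ to $\Sigma\cup\{\bot\}$. In any fully labelled graph, read the value of a patch with profile $\pi$ from entry $\pi$ at the image of $u(\pi)$. Let $\cF$ consist of the fully labelled $r\times r$ and $3s\times3s$ squares that are:
\begin{itemize}
\item left or bottom patches with a value other than $\#$;
\item blocks in which NW and SE have values $a,b\in\Sigma$ and NE does not have the value $f(a,b)$;
\item patches with the value $h$.
\end{itemize}
Compute $B_\cF$ by Proposition~\ref{prop:bound}, with $p=9s^2$. Obtain $B$ by keeping only the original label in each full label.

If $h$ does not occur in $T$, every $F\in\cC$ with $F\to A$ has, by the above, a full labelling avoiding $\cF$. So $F\to B$. If $T(i,j)=h$, let $F$ be the labelled $(i+2)s\times(j+2)s$ grid at the origin. It is planar and maps to $A$. A homomorphism to $B$ would give it a full labelling avoiding $\cF$. By induction its patch at $(is,js)$ would then have the value $h$, which is forbidden. So $F$ is a witness.
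\end{proof}

\subsection{Concept Lattices and Representation Contexts}

The table with one row per object and one column per extent is the incidence table of a representation context, and every representation context determines the extents~\cite{GK,BKN}. \textit{When can this table be computed efficiently?}

\begin{corollary}
Let objects be given by labelled graphs of total size $n$, and let their pattern structure, o-projected by $\psi_\cC$, have $N$ extents. If $\cC$ is proper and replicable, the extents can be listed in time $n^{O(\log N)}$. For any other minor-closed class this is impossible unless $\mathrm{P}=\mathrm{NP}$. If $\cC$ is proper and contains all planar graphs, no algorithm lists the extents, even for two objects.
\end{corollary}
\begin{proof}
The empty set is closed, since no object uses all labels, so $N\ge2$. By Proposition~\ref{prop:alg}, applied to a product, the closure of $k\ge1$ objects takes time $n^{O(k)}$. Compute the closures of all $k$-sets for $k=1,2,\dots$, and stop when a round gives no new extent. At that point the extents found are stable under adding an object and closing, so all have been found. Distinct subsets of a minimal generating set have distinct closures. Hence we stop with $k\le\log_2N+1$.

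For two objects given by $A$ and $B$ we have $N\le4$. The second object lies in every extent containing the first exactly when $\psi_\cC(\dn A)\sqsubseteq\psi_\cC(\dn B)$. Theorem~\ref{thm:main} gives the remaining claims.
\end{proof}

\section{Conclusion}

We have classified the o-projections onto minor-closed classes of vertex-labelled graphs under homomorphism. Assuming $\mathrm{P}\ne\mathrm{NP}$, such an o-projection makes subsumption polynomial exactly when the class is proper and replicable. A finite bound on treewidth gives decidability, but efficiency also requires that branches of patterns can be copied. Proper classes of unbounded treewidth lose decidability altogether.

In case~2 of Theorem~\ref{thm:main} we have not determined the exact complexity between coNP and EXPTIME, and our reduction uses an unbounded number of labels. It also remains to find out whether replicability can be decided from the list of excluded minors, and to obtain a similar classification for the subgraph order of~\cite{GK}.

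\end{document}
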